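# On the Variance of the Number of Pivot Steps of the Simplex Algorithm in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Introduction:** The simplex algorithm is fast in practice, although its classical variants need exponentially many pivot steps on specially built examples. Borgwardt (1987) accounted for this by an average-case analysis of the shadow vertex variant. His model consists of the problems

$$\max_{x\in X}v^Tx,\qquad X:=\{x\in\mathbb R^n\mid a_i^Tx\le1,\ i=1,\dots,m\},\tag{1}$$

where the $a_i$ are independent copies of a rotationally invariant random vector $a\ne0$.

Let $Y:=\operatorname{conv}(0,a_1,\dots,a_m)$. The facets $S$ of $Y$ which avoid the origin are almost surely simplices, called boundary simplices. We write $K_S$ for the cone spanned by $S$, $\Omega_n$ for the unit ball, $\omega_n$ for the unit sphere and $\sigma$ for the uniform distribution on $\omega_n$. The number of pivot steps of phase II between the objectives $u$ and $v$, and its average, are

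$$s_{u,v}:=\#\{S\mid K_S\text{ meets }[u,v],\ u\notin K_S\},\qquad s:=\iint s_{u,v}\,\sigma(du)\,\sigma(dv).\tag{2}$$

Borgwardt (1999) proved $\mathrm E(s)=O(n^2m^{1/(n-1)})$. Much less is known about deviations from the mean, a question raised by Shamir (1987). For distributions in $\Omega_n$ whose radial tail varies regularly at 1, Küfer (1993, theorem 1; see also 1995) obtained

$$\frac{\operatorname{Var}(s)}{\mathrm E^2(s)}=O\Big(\big(1-\tilde G(\tfrac1m)\big)^{(n-1)/2}\Big),\qquad n\text{ fixed},\ m\to\infty,\tag{3}$$

where $\tilde G$ is the inverse of $G(h):=\mathrm P(a^{(n)}\ge h)$. The dependence on $n$ is not specified, so (3) does not say how many constraints are needed before concentration sets in. Bonnet, Dadush, Grupel, Huiberts and Livshyts (2021, theorem 15) proved a tail inequality for the shadow on a fixed plane, with a Poisson number of points on $\omega_n$. It gives concentration for $m\ge2^{\Omega(n^3)}$. We know of no earlier concentration result for this model in which $m$ is subexponential in $n$.

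We prove a non-asymptotic form of (3) whose constant is almost linear in $n$. It holds for $n\ge4$, for $m$ at least a constant multiple of $n$, and for all rotationally invariant distributions in $\Omega_n$ with a doubling radial tail. For a fixed doubling constant it shows that $s$ concentrates as soon as $m\ge n^{1+\varepsilon}$ and $m\to\infty$. In the same class, the unaveraged number $s_{u,v}$, for objectives at a fixed angle, concentrates when $\log m/\log n\to\infty$.

## Main results:

From now on $a\in\Omega_n$. Put $F(r):=\mathrm P(|a|\le r)$ and $\overline F:=1-F$. For $D\ge1$ we call the distribution "$D$-doubling" if

$$\overline F(1-2t)\le D\,\overline F(1-t),\qquad 0<t\le\tfrac12.\tag{4}$$

Every distribution of Küfer's class satisfies (4) for some $D$. In every dimension, the uniform distribution on $\omega_n$ is 1-doubling. The uniform distribution on $\Omega_n$ is 2-doubling, because $1-(1-t)^n$ is concave. Under (4), $G$ is continuous and strictly decreasing on $[0,1]$. Let $\Gamma$ denote the function $G$ of the uniform distribution on $\omega_n$.

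**Theorem 1:**

i) *For every $D\ge1$ there is a constant $C_D$ such that for all $n\ge4$, all $m\ge C_Dn$ and all $D$-doubling distributions:*

$$\frac{\operatorname{Var}(s)}{\mathrm E^2(s)}\le C_D\min\Big\{1,\ n\,e^{C_D(\log n)^{3/4}}\,\Gamma\big(\tilde G(\tfrac1m)\big)\Big\}.\tag{5}$$

ii) *For fixed $D$ and $\delta\in(0,1)$, the quotient tends to zero as $m\to\infty$, uniformly over all dimensions $4\le n\le m^{1-\delta}$ and all $D$-doubling distributions.*

**Remark on theorem 1:**

Since $\Gamma(h)\le(1-h^2)^{(n-1)/2}$ for $0\le h\le 1$, inequality (5) contains (3) for every $n\ge4$. We do not treat $n=2,3$, and we do not claim that the factor $n^{1+o(1)}$ is optimal.

**Corollary:**

*There is an absolute constant $C$ such that for $\varepsilon>0$, $n\ge4$ and $m\ge Cn$ the following hold, with $C_\varepsilon$ depending only on $\varepsilon$.*

i) *For the uniform distribution on $\Omega_n$:* $\ \operatorname{Var}(s)/\mathrm E^2(s)\le C_\varepsilon\, n^{1+\varepsilon}\,m^{-(n-1)/(n+1)}$.

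ii) *For the uniform distribution on $\omega_n$:* $\ \operatorname{Var}(s)/\mathrm E^2(s)\le C_\varepsilon\, n^{1+\varepsilon}/m$.

The next result concerns a single run of the algorithm.

**Theorem 2:**

*Under the assumptions of theorem 1 i), let $u,v$ be fixed vectors at angle $\beta\in(0,\pi)$. Then $\mathrm E(s_{u,v})=\frac{2\beta}{\pi}\mathrm E(s)$ and*

$$\mathrm E\left|\frac{s_{u,v}}{\mathrm E(s_{u,v})}-1\right|\le\frac{C_D}{\beta}\left(\frac{\log n}{\log m}\right)^{1/12}.\tag{6}$$

**Remark on theorem 2:**

This lowers the number of constraints known to suffice for a law of large numbers from $2^{\Omega(n^3)}$ to $n^{\omega(1)}$. For very large $m$, the inequality of Bonnet et al. gives smaller failure probabilities than (6).

Theorem 2 of the preprint Küfer (1993) asserts that $\operatorname{Var}(s)/\mathrm E^2(s)\to0$ for every rotationally invariant distribution in $\Omega_n$. That assertion is false, so (4) cannot simply be dropped.

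**Theorem 3:**

*For every $n\ge2$ there is a rotationally invariant distribution in $\Omega_n$ with* $\limsup_{m\to\infty}\operatorname{Var}(s)/\mathrm E^2(s)=\infty$.

## Proof of the main theorem—further results:

We write $s$, up to a negligible term, as an average of random variables $\phi_u$ over the directions $u$. We show that $\|\phi_u\|_{5/2}\le C_D\mathrm E(s)$, and that $\phi_u$ is nearly determined by the points in a circular cone of small measure around $u$. Averaging then reduces the variance by the measure of that cone. The comparison of pivot counts with solid angles goes back to Borgwardt (1987). Locality of shadow paths was used by Bonnet et al. (2021).

The letters $c,C$ denote positive absolute constants, and $c_D,C_D$ denote positive constants depending only on $D$. Their values may change from line to line. Until the proof of theorem 3 we assume (4), $n\ge4$ and $m\ge C_Dn$ with $C_D$ sufficiently large.

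For $0<h<1$ put

$$\rho:=\sqrt{1-h^2},\qquad \ell=\ell(h):=h/\rho,\qquad b:=\rho/\sqrt n,\qquad\tau:=mG(h)/n.$$

Define $h_*$ by $n\ell(h_*)^2=L$, where the absolute constant $L\ge16$ will be fixed in the proof of lemma 4. For $h\ge h_*$ we have $b\le h$, $(n-2)h^2\ge3/2$ and $(n-1)h^2\ge2$.

For $\theta\in\omega_n$ let $\mu_h$ be the conditional distribution of $y=a-h\theta\in\theta^\perp$ given $\langle a,\theta\rangle=h$. Under $\mu_h$ the direction of $y$ is uniform and independent of $|y|=\sqrt{r^2-h^2}\le\rho$. The distribution of $r\in(h,1]$ is proportional to $r^{2-n}(r^2-h^2)^{(n-3)/2}dF(r)$.

**Lemma 1:**

*Let $h_*\le h\le h'<1$ and $\alpha:=\log_2D$. Then:*

i) $c\rho^{n-1}/(\sqrt n h)\le\Gamma(h)\le\min\{1,C/(\sqrt nh)\}\,\rho^{n-1}$, *and* $\Gamma(h-x)\le\Gamma(h)e^{4hx/b^2}$ *for* $x\ge0$.

ii) $\big(\ell(h')/\ell(h)\big)^2\le\Gamma(h)/\Gamma(h')\le G(h)/G(h')$.

iii) $G(h)\ge c_D(n\ell^2)^{-\alpha}\,\Gamma(h)\ge\exp(-C_Dn\ell^2)$.

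iv) $\int|y|\,d\mu_h\ge\rho/(2D)$ *and* $\int|y|^{-1/2}d\mu_h\le2D\rho^{-1/2}$.

**Proof:**

i) We have $\Gamma(h)=\gamma_n\int_h^1(1-x^2)^{(n-3)/2}dx$ with $c\sqrt n\le\gamma_n\le\sqrt{n-1}$. For an upper bound insert the factor $x/h$. For a lower bound insert $x/(2h)$ and integrate up to $\min(2h,1)$. Since $(1-4h^2)_+\le\rho^8$ and $\rho^{3(n-1)}\le e^{-3}$, we get

$$\frac{\gamma_n\rho^{n-1}}{4(n-1)h}\le\Gamma(h)\le\frac{\gamma_n\rho^{n-1}}{(n-1)h},\qquad\frac{(n-1)h}{\rho^2}\le-(\log\Gamma)'(h)\le\frac{4nh}{\rho^2}.\tag{7}$$

The function $\log\Gamma$ is concave, since $\Gamma$ is the tail of a log-concave density. Its tangent at $h$ gives the last claim.

ii) As $(\log\ell)'=1/(h\rho^2)$, (7) gives $-(\log\Gamma)'\ge2(\log\ell)'$, which is the first inequality. The function $x\mapsto\log\Gamma(e^x)$ is concave, so $\Gamma(h/r)/\Gamma(h)$ is nonincreasing in $h$ for $r\le1$. The second inequality follows from $G(h)=\int\Gamma(h/r)\,dF(r)$.

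iii) Iterating (4) gives $\overline F(1-t)\ge t^\alpha/D$. Take $t=1/(n\ell^2)\le1/16$. Then $1-h^2/(1-t)^2\ge\rho^2(1-3/n)$, so $\Gamma(h/(1-t))\ge c\,\Gamma(h)$ by i). Now use $G(h)\ge\overline F(1-t)\,\Gamma(h/(1-t))$. The second inequality follows from i), $h\le\ell$ and $\rho^{-2}=1+\ell^2$.

iv) For $q\in\{0,\frac12\}$ the function $w_q(r):=r^{2-n}(r^2-h^2)^{(n-3-q)/2}$ is nondecreasing on $(h,1]$, because its derivative has the sign of $(n-2)h^2-(1+q)r^2$. Put $r_0:=(1+h)/2$. By (4), $\overline F(h)\le D\overline F(r_0)$, and hence

$$\int_{(h,1]}w_q\,dF\le D\int_{(r_0,1]}w_q\,dF.$$

Both claims follow, since $r>r_0$ implies $|y|\ge\rho/2$. □

Every boundary simplex $S$ lies in a hyperplane $\langle x,\theta\rangle=h$ with $\theta\in\omega_n$ and $h>0$. We number its vertices $a_k=h\theta+y_k$, $k=1,\dots,n$, and put

$$\bar y:=\frac1n\sum_ky_k,\qquad T:=1+\frac{|\bar y|^2}{b^2},\qquad\operatorname{cap}(S):=\{x\in\Omega_n\mid\langle x,\theta\rangle\ge h\}.$$

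Let $V=V(S):=\sigma(K_S\cap\omega_n)$. Let $W_k$ be the normalized solid angle of $\operatorname{cone}(a_i\mid i\le n,\ i\ne k)$ within its linear span. Borgwardt's decomposition, cf. formula (13) in Küfer (1993), reads

$$s=\sum_S\tilde W(S),\qquad\tilde W(S):=\frac14\sum_{k=1}^nW_k.\tag{8}$$

Here $\tilde W(S)\le1$ is the probability that $S$ is counted in (2) for random $u,v$.

Let $g:=-G'$, and let $\Delta$ be $(n-1)!$ times the volume of $\operatorname{conv}(y_1,\dots,y_n)$. The affine Blaschke–Petkantschin formula (Schneider and Weil 2008, theorem 7.2.7) gives, for $f\ge0$,

$$\mathrm E\sum_Sf(S)=\binom mn|\omega_n|\int_{\omega_n}\int_0^1(1-G(h))^{m-n}g(h)^n\int f\,\Delta\,d\mu_h^{\otimes n}\,dh\,\sigma(d\theta).\tag{9}$$

The underlying formula for $n$ points extends to distributions without a density by weak approximation of $F$, since $r^{2-n}(r^2-h^2)_+^{(n-3)/2}$ is continuous in $r$.

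For $u\in\omega_n$ let $S_u$ be the boundary simplex met by $\mathbb R^+u$, if there is one. It is almost surely unique. We write the point of intersection as $h\theta+z$, where $z=\sum\lambda_ky_k$ with barycentric coordinates $\lambda$. Define

$$\mathrm E^*f:=\mathrm E\sum_S\int_{K_S\cap\omega_n}f(S,u)\,\sigma(du),$$

and let $\mathrm P^*$ be the corresponding measure, which has mass at most one. For rotationally invariant $f$ and any fixed $u$ we have $\mathrm E^*f=\mathrm E[f(S_u,u);\,S_u\text{ exists}]$.

**Lemma 2:**

i) $\mathrm P^*(\tau\le x)\le(Cx)^n$ *for* $x>0$, *and* $\mathrm P^*(\tau\ge x)\le e^{-cnx}$ *for* $x\ge C$.

ii) *$S_u$ fails to exist with probability at most $e^{-cm}$. The number $Z$ of boundary simplices with $h<h_*$ satisfies $\mathrm E(Z^2)\le e^{-c_Dm}$.*

**Proof:**

i) We use the sampling argument of Clarkson and Shor (1989). Let $\pi_0$ be the distribution of $G(h)$ under $\mathrm P^*$ when there are only $n$ points. For $k\ge n$ points this distribution is $\binom kn(1-t)^{k-n}\pi_0(dt)$, which has mass at most one. Taking $k=\lceil n/t\rceil$ gives $\pi_0([0,t])\le(e^2t)^n$ for $t\le\frac12$, and the bound is trivial for larger $t$. Therefore

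$$\mathrm P^*(\tau\le x)\le(e^3x)^n,\qquad\mathrm P^*(x\le\tau\le2x)\le(2e^3x)^ne^{-nx/2}.$$

Sum the second estimate over $x,2x,4x,\dots$.

ii) By Wendel's theorem (Schneider and Weil 2008, theorem 8.2.1), the $a_i$ fail to span $\mathbb R^n$ positively with probability $2^{1-m}\sum_{k<n}\binom{m-1}k\le e^{-cm}$. Further, $Z\le\binom mn$, and $G(h_*)\ge c_D$ by lemma 1 iii). Hence $\mathrm E(Z^2)\le\binom mn^2(1-c_D)^{m-n}$, which suffices since $m\ge C_Dn$. □

Fix an absolute constant $\kappa\ge1$ with $\mathrm P^*(\tau>\kappa)\le\frac14$, and put

$$h_0:=\tilde G(\kappa n/m),\qquad\ell_0:=\ell(h_0),\qquad\Gamma_0:=\Gamma(h_0).$$

Then $h_0\ge h_*$ and $\mathrm P^*(h\ge h_0)\ge\frac12$. By lemma 1 ii), for $h\ge h_*$,

$$\ell^2\le\ell_0^2\max(1,\kappa/\tau),\qquad\Gamma(h)\le(1+\tau)\Gamma_0,\qquad\Gamma_0\le\kappa n\,\Gamma(\tilde G(\tfrac1m)).\tag{10}$$

Next we control the shape of $S_u$.

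**Lemma 3:**

*For $h\ge h_*$ and $t\ge C$, with constants independent of $L$:*

$$\mathrm P^*(|z|>tb\mid h)\le e^{-ct\sqrt n},\qquad\mathrm P^*(T>t\mid h)\le e^{-cnt}.\tag{11}$$

*Moreover, for every $S$ the set $S^\circ:=\{u\in K_S\cap\omega_n\mid|z|^2\le2Tb^2\}$ satisfies $\sigma(S^\circ)\ge V(S)/2$.*

**Proof:**

Condition on $\theta$, $h$ and the lengths $|y_k|$. Under $\mathrm P_0$ let the directions of the $y_k$ and the vector $\lambda$ be independent and uniform. Let $\mathrm P_1$ have $\mathrm P_0$-density proportional to $\Delta^2$. Radial projection onto $\omega_n$ has Jacobian $h(h^2+|z|^2)^{-n/2}$, and $dz$ is a constant multiple of $\Delta\,d\lambda$. So by (9) the conditioned measure $\mathrm P^*$ has $\mathrm P_1$-density proportional to

$$J:=(1+|z|^2/h^2)^{-n/2}\le1.$$

An affine function of a uniform direction has $L^4$-norm at most $C$ times its $L^2$-norm. Up to sign, $\Delta$ is affine in each $y_k$. Applying this inequality to one variable at a time, and exchanging norms by Minkowski's inequality, gives $\mathrm E_0\Delta^4\le C^n(\mathrm E_0\Delta^2)^2$. Hence $\mathrm P_1(A)\le C^n\mathrm P_0(A)^{1/2}$ for every event $A$.

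Fix $\lambda$. Under $\mathrm P_0$, each one-dimensional projection of $\sum\lambda_ky_k$ is subgaussian with variance parameter $\rho^2|\lambda|^2/(n-1)$. A $\frac12$-net of the sphere gives $\mathrm P_0(|\sum\lambda_ky_k|>t\rho|\lambda|)\le5^ne^{-(n-1)t^2/8}$. Thus

$$\mathrm P_1\Big(\big|\textstyle\sum\lambda_ky_k\big|>t\rho|\lambda|\Big)\le e^{-cnt^2},\qquad t\ge C.\tag{12}$$

Under $\mathrm P_1$ the vector $\lambda$ is uniform on the standard simplex and independent of the $y_k$. Schechtman and Zinn (1990) proved that such a vector satisfies $\mathrm P(|\lambda|>t/\sqrt n)\le Ce^{-ct\sqrt n}$ for $t\ge C$. Together with (12), this gives $\mathrm P_1(|z|>tb)\le Ce^{-ct\sqrt n}+e^{-cn}$ for $t\ge C$. The event is empty for $t>\sqrt n$, so after adjusting constants the bound is $e^{-ct\sqrt n}$.

As $J$ decreases in $|z|$, this bound passes to $\mathrm P^*$. It also shows $\mathrm E_1J\ge C^{-n}$, because $b\le h$. Consequently $\mathrm P^*\le C^n\mathrm P_1$, and (12) with $\lambda=(\frac1n,\dots,\frac1n)$ gives the bound for $T$.

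Finally, for fixed $S$ and uniform $\lambda$, the mean of $|z|^2$ is

$$\frac{\sum|y_k|^2+|\sum y_k|^2}{n(n+1)}\le Tb^2.$$

So $|z|^2\le2Tb^2$ holds on at least half of $S$, and the Jacobian is largest on that part. □

Put $\Phi(S):=\tilde W(S)/V(S)$ if $h\ge h_*$, and $\Phi(S):=0$ otherwise. The next lemma compares a moment of order greater than two with the mean, and loses no power of $n$.

**Lemma 4:**

$$\big(\mathrm E^*\Phi^{5/2}\big)^{2/5}\le C_Dn^2\ell_0,\qquad\mathrm E(s)\ge c_Dn^2\ell_0.\tag{13}$$

**Proof:**

All simplices in this proof have $h\ge h_*$. Let $t_k$ be the distance from $a_k$ to the linear span of the other vertices. Apply the divergence theorem on $K_S$ to the constant field $a_k$ times the standard Gaussian density $\varphi$. The field is tangent to all facets of $K_S$ but one, so

$$W_kt_k=\sqrt{2\pi}\int_{K_S}\langle a_k,x\rangle\varphi(x)\,dx.$$

Summing and passing to polar coordinates gives

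$$\sum_kW_kt_k=d_n\int_{K_S\cap\omega_n}\langle h\theta+\bar y,u\rangle\,\sigma(du),\qquad cn^{3/2}\le d_n\le Cn^{3/2}.$$

By (11) there is an absolute constant $T_0\ge1$ with $\mathrm P^*(T>T_0\mid h)\le\frac12$. We now fix $L:=128T_0$. We always have $|h\theta+\bar y|\le h\sqrt T$. If $T\le T_0$, then $|\bar y|\le h/8$, and $|z|\le h/8$ on $S^\circ$. In that case the integrand is at least $h/2$ on $S^\circ$ and at least $-h/8$ elsewhere. Hence

$$c\,n^{3/2}hV\,\mathbf 1_{\{T\le T_0\}}\le\sum_kW_kt_k\le Cn^{3/2}h\sqrt T\,V.\tag{14}$$

Next we integrate over a single vertex. The quantity $T_k:=1+|\bar y-y_k/n|^2/b^2$ does not depend on $y_k$. Since $|\sqrt{T_k}-\sqrt T|\le\frac12$, we have $cT\le T_k\le CT$.

Fix $\theta$, $h$ and the $y_i$ with $i\ne k$. Then $W_k$ and $T_k$ are fixed. Also $\Delta$ is a fixed multiple of $t_k$, because $h\Delta=|\det(a_1,\dots,a_n)|$. So integration over $y_k$ in (9) turns a factor $t_k^q$ into that multiple of $M_{q+1}$, where

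$$M_q:=\int t_k^q\,\mu_h(dy_k).$$

Let $e$ be a unit normal to the span of the other vertices, $e'$ its component in $\theta^\perp$, and $\zeta:=h\langle\theta,e\rangle$. Then $t_k=|\zeta+\langle y_k,e'\rangle|$. Averaging the equations $\zeta=-\langle y_i,e'\rangle$ over $i\ne k$ gives $|\zeta|\le Cb\sqrt{T_k}$. Moreover, $|e'|\ge\frac12$ or $|\zeta|\ge h/2\ge b/2$. By the symmetry of $\mu_h$ and lemma 1 iv),

$$M_1\ge c_D(|\zeta|+b),\qquad M_1^2\le M_2\le\zeta^2+2b^2.$$

We also have $M_{-1/2}\le C_Db^{-1/2}$, as the following two cases show.

- Let $|e'|\ge\frac12$. Given $|y_k|$, the variable $\langle y_k,e'\rangle$ has density at most $C\sqrt n/|y_k|$, because $n\ge4$. So the conditional mean of $t_k^{-1/2}$ is at most $C(\sqrt n/|y_k|)^{1/2}$, and lemma 1 iv) applies.
- Let $|\zeta|\ge b/2$. The variable $\langle y_k,e'\rangle$ is symmetric and unimodal, so its density outside $(-|\zeta|/2,|\zeta|/2)$ is at most $1/|\zeta|$. This gives $M_{-1/2}\le C|\zeta|^{-1/2}$.

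Altogether,

$$M_{-1/2}\le C_Db^{-5/2}M_2,\qquad M_2\le C_Db\sqrt{T_k}\,M_1.\tag{15}$$

Hölder's inequality gives $(\sum W_k)^{5/2}\le(\sum W_kt_k)^{3/2}\sum W_kt_k^{-3/2}$. We apply (14), then (15) inside (9), and then (14) again:

$$\begin{aligned}\mathrm E^*\Phi^{5/2}&\le C\,\mathrm E\sum_S(n^{3/2}h)^{3/2}\sum_kT_k^{3/4}W_kt_k^{-3/2}\\&\le C_D\,\mathrm E\sum_S(n^{3/2}h)^{3/2}b^{-5/2}\sum_kT_k^{3/4}W_kt_k\\&\le C_D\,\mathrm E^*\big[(n^2\ell)^{5/2}T^{5/4};\ h\ge h_*\big].\end{aligned}$$

By (11) the conditional mean of $T^{5/4}$ is bounded. By (10) and lemma 2 i), $\mathrm E^*[\ell^{5/2};h\ge h_*]\le C\ell_0^{5/2}$. This proves the first claim. Similarly, (8), (15) and (14) give

$$\mathrm E(s)\ge c_D\,\mathrm E\sum_S\frac1{b\sqrt T}\sum_kW_kt_k\ge c_D\,\mathrm E^*[n^2\ell;\ h\ge h_0,\ T\le T_0]\ge c_Dn^2\ell_0.\qquad\square$$

For a Borel set $U$ let $\mathcal F(U)$ be the $\sigma$-field generated by $a_i\mathbf 1_U(a_i)$, $i=1,\dots,m$. The next lemma is a spatial variant of Hoeffding's variance bound for U-statistics and of the variance drop lemma of Madiman and Barron (2007).

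**Lemma 5:**

*Let $\nu$ be a finite measure on a set of parameters $t$. Suppose that $\mathrm P(a\in U_t)\le\frac12$ for all $t$, and that $\nu\{t\mid a\in U_t\}\le\delta$ almost surely. Let $f_t$ be $\mathcal F(U_t)$-measurable and square integrable, everything being jointly measurable. Then*

$$\operatorname{Var}\Big(\int f_t\,d\nu\Big)\le2\delta\int\operatorname{Var}(f_t)\,d\nu.$$

**Proof:**

Fix $i$ and $a_1,\dots,a_{i-1}$. As a function of $a_i$, $\mathrm E(f_t\mid a_1,\dots,a_i)$ is constant outside $U_t$. Subtracting this constant leaves a function $g_t$ supported in $U_t$. With expectations taken over $a_i$, the Cauchy–Schwarz inequality gives $(\mathrm Eg_t)^2\le\frac12\mathrm Eg_t^2$, and then

$$\operatorname{Var}\int g_t\,d\nu\le\mathrm E\Big(\int g_t\mathbf 1_{U_t}\,d\nu\Big)^2\le\delta\int\mathrm Eg_t^2\,d\nu\le2\delta\int\operatorname{Var}(g_t)\,d\nu.$$

Average over $a_1,\dots,a_{i-1}$ and sum over $i$. The claim follows from the orthogonality of martingale differences. □

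For fixed $u$, let $p(U)$ be the probability that $S_u$ does not exist or has a vertex outside $U$. We write $\mathrm E'$ for expectation over the simplex $S'_u$ determined by $a_1,\dots,a_{m-1}$, restricted to the event that it exists. Lemmata 2 and 3 hold for $\mathrm E'$ with adjusted constants. In particular, $\mathrm E'\tau\le C$.

**Lemma 6:**

i) *Let $f\ge0$ be a function of $S_u$, with $f=0$ if $S_u$ does not exist. Then $R:=f-\mathrm E(f\mid\mathcal F(U))$ satisfies*

$$\|R\|_2\le C\|f\|_{5/2}\,p(U)^{1/10},\qquad\|R\|_1\le2\|f\|_\infty\,p(U).$$

ii) *With $a$ independent of $S_u'$, and the inner probability taken over $a$ alone,*

$$p(U)\le e^{-c_Dm}+n\,\mathrm E'\big[\tau\,\mathrm P\big(a\notin U\mid a\in\operatorname{cap}(S'_u)\big);\ h\ge h_*\big].$$

**Proof:**

i) Resample the points outside $U$, conditionally on their lying outside $U$. This produces a copy $\hat f$ of $f$ which is conditionally independent of $f$ given $\mathcal F(U)$. Suppose that in both samples $S_u$ exists and has all its vertices in $U$. Then both simplices are the boundary simplex in direction $u$ of the points in $U$, so they coincide. Hence $\mathrm P(f\ne\hat f)\le2p(U)$. Now use $\|R\|_q\le\|f-\hat f\|_q$ and Hölder's inequality.

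ii) Suppose that $a_m$ is a vertex of $S_u$ and that $S'_u$ exists. Then $a_m\in\operatorname{cap}(S'_u)$, for otherwise $S'_u$ would remain a boundary simplex. This cap has probability $G(h)=n\tau/m$. Sum over the $m$ indices. Lemma 2 ii) bounds the cases in which a simplex is missing or has $h<h_*$. □

Let $S$ have $h\ge h_*$, and let $u\in K_S\cap\omega_n$ and $a\in\operatorname{cap}(S)$. Put $\hat a:=a/|a|$, and let $\hat y$ be the component of $\hat a$ in $\theta^\perp$. Then $|\hat y|\le\rho$ and

$$\langle\hat a,u\rangle\ge\frac{h^2+\langle\hat y,z\rangle}{\sqrt{h^2+|z|^2}}\ge h-\frac{|z|^2+|\langle\hat y,z\rangle|}h.\tag{16}$$

By lemma 1 i) and (10),

$$\Gamma(\langle\hat a,u\rangle)\le(1+\tau)\,\Gamma_0\exp\Big(4\,\frac{|z|^2+|\langle\hat y,z\rangle|}{b^2}\Big).\tag{17}$$

If $a$ is random and conditioned on the cap, the direction of $\hat y$ is uniform. Therefore

$$\mathrm P\big(|\langle\hat y,z\rangle|>t\,b|z|\ \big|\ a\in\operatorname{cap}(S)\big)\le2e^{-ct^2}.\tag{18}$$

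We now define the local variables. Put $\phi_u:=\tilde W(S_u)/\sigma(S_u^\circ)$ if $S_u$ exists, has $h\ge h_*$ and $u\in S_u^\circ$. Otherwise put $\phi_u:=0$. By (8) and lemmata 3 and 4,

$$0\le s-\int\phi_u\,\sigma(du)\le Z,\qquad\|\phi_u\|_{5/2}\le C_D\mathrm E(s).\tag{19}$$

For $x\ge0$ consider the circular cones

$$U_x(u):=\{a\ne0\mid\Gamma(\langle\hat a,u\rangle)\le e^x\Gamma_0\}.$$

Both $\mathrm P(a\in U_x(u))$ and $\sigma\{u\mid a\in U_x(u)\}$ equal $\min(1,e^x\Gamma_0)$.

**Lemma 7:**

*For $x\ge0$:*

$$\epsilon(x):=\big\|\phi_u-\mathrm E\big(\phi_u\mid\mathcal F(U_x(u))\big)\big\|_2\le C_D\,\mathrm E(s)\min\big(1,\ ne^{-c_Dx^{4/3}}\big)^{1/10}.$$

**Proof:**

By (19), $\epsilon(x)\le C_D\mathrm E(s)$. So we may assume that $x$ exceeds a large absolute constant. Let $C_1$ be another large absolute constant.

First let $x\le C_1\sqrt n$. Suppose that $S_u'$ has $h\ge h_*$, $|z|\le x^{1/3}b$ and $\log(1+\tau)\le x/3$. By (17), a point of its cap can lie outside $U_x(u)$ only if

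$$|\langle\hat y,z\rangle|>xb^2/12\ge x^{2/3}b|z|/12.$$

By (18) this has conditional probability at most $2e^{-cx^{4/3}}$. Given $h$, the assumption on $z$ fails with probability at most $e^{-cx^{1/3}\sqrt n}\le e^{-cx^{4/3}/C_1}$, by (11). Lemma 2 i) gives $\mathrm E'[\tau;\log(1+\tau)>x/3]\le Ce^{-cx^2}$. Finally, $m\ge x^2/C_1^2$. So lemma 6 ii) yields $p(U_x(u))\le Cne^{-c_Dx^{4/3}}$, and lemma 6 i) proves the claim.

Now let $x>C_1\sqrt n$. The variable $\phi_u\mathbf 1\{\operatorname{cap}(S_u)\subset U_x(u)\}$ is $\mathcal F(U_x(u))$-measurable, because points outside the cap of a simplex do not affect whether it is a boundary simplex.

If $\phi_u\ne0$, then $|z|\le b\sqrt{2T}$. As $|z|,|\hat y|\le\rho$, the exponent in (17) is then at most $8\sqrt{2nT}$. So the entire cap lies in $U_x(u)$ unless $\log(1+\tau)>x/2$ or $T>x^2/(512n)$. By lemmata 2 and 3,

$$\mathrm P\big(\phi_u\ne0,\ \operatorname{cap}(S_u)\not\subset U_x(u)\big)\le2e^{-cx^2}.$$

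Conditional expectation is the best approximation in $L^2$, so Hölder's inequality and (19) finish the proof. □

**Proof of theorem 1:**

i) Let $k\ge0$ be the largest integer with $e^k\Gamma_0\le\frac12$. Put $\phi_u^{(j)}:=\mathrm E(\phi_u\mid\mathcal F(U_j(u)))$, so that

$$\phi_u=\phi_u^{(0)}+\sum_{j=0}^{k-1}\big(\phi_u^{(j+1)}-\phi_u^{(j)}\big)+\big(\phi_u-\phi_u^{(k)}\big).$$

The $\sigma$-fields increase with $j$, so the $j$-th difference has $L^2$-norm at most $\epsilon(j)$. Integrate over $u$. Apply lemma 5 with $\delta=\Gamma_0$ to the first term and with $\delta=e^{j+1}\Gamma_0$ to the $j$-th difference. The integral of the last term has $L^2$-norm at most $\epsilon(k)\le(2e^{k+1}\Gamma_0)^{1/2}\epsilon(k)$. Hence

$$\Big(\operatorname{Var}\int\phi_u\,d\sigma\Big)^{1/2}\le C\sqrt{\Gamma_0}\Big(\|\phi_u\|_2+\sum_{j\ge0}e^{j/2}\epsilon(j)\Big)\le C_D\sqrt{\Gamma_0}\;e^{C_D(\log n)^{3/4}}\,\mathrm E(s).$$

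In the last step we used lemma 7 and split the sum at $j=C_D(\log n)^{3/4}$. The left-hand side is also at most $\|\phi_u\|_2\le C_D\mathrm E(s)$.

Put $\Gamma_m:=\Gamma(\tilde G(\frac1m))$. Then $\Gamma_m\ge1/m$ because $G\le\Gamma$, and $\Gamma_0\le\kappa n\Gamma_m$ by (10). The error term in (19) has $L^2$-norm at most $e^{-c_Dm}$, while $\mathrm E(s)\ge c_D$ by (13). It is therefore absorbed, and (5) follows.

ii) At $h=\tilde G(\frac1m)$, lemma 1 i) gives $1+\ell^2\le\Gamma_m^{-2/(n-1)}$. With $e^y-1\le ye^y$ we obtain $n\ell^2\le3\,\Gamma_m^{-2/(n-1)}\log m$. Inserting this in lemma 1 iii) yields

$$\Gamma_m\le C_D\big((\log m)^\alpha/m\big)^{(n-1)/(n-1+2\alpha)}.$$

For $n_0(D,\delta)\le n\le m^{1-\delta}$ and large $m$, we thus have $\Gamma_m\le m^{-1+\delta/4}$ and $ne^{C_D(\log n)^{3/4}}\le m^{1-\delta/2}$. For the finitely many smaller $n$, the displayed bound tends to zero. □

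**Proof of the corollary:**

On the sphere $G=\Gamma$, so $\Gamma_m=1/m$. On the ball, $a^{(n)}$ has density proportional to $(1-h^2)^{(n-1)/2}$, so (7) holds for $G$ with $n+2$ in place of $n$. At $h=\tilde G(\frac1m)$ this gives $\Gamma_m\le C/(m\rho^2)$ and $\rho^{n+1}\ge1/m$. Hence $\Gamma_m\le Cm^{-(n-1)/(n+1)}$. □

For theorem 2 we count simplices by the reciprocal lengths of their arcs, in the spirit of Spielman and Teng (2004). Let $t\mapsto u_t$ be a great circle, parametrized by arc length. If $S_{u_t}$ exists and has $h\ge h_*$, let $1/\psi_t$ be the length of the arc in which the circle meets its cone. Otherwise put $\psi_t:=0$.

**Lemma 8:**

*For $x>0$:* $\ \mathrm P(\psi_t>x)\le C_D\,\mathrm E^2(s)/x^2$.

**Proof:**

Fix $S$ with $h\ge h_*$, put $B:=K_S\cap\Omega_n$, and let $w\in\omega_n$. Let $A(r)$ be the volume of the set of points in the projection of $B$ onto $w^\perp$ above which the chord of $B$ has length at least $r$. Then $\int_0^\infty A=\operatorname{vol}B$, and $A$ is log-concave by the Brunn–Minkowski inequality.

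If $A(\varepsilon)=A(0)e^{-q}$, log-concavity gives $\operatorname{vol}B\le\varepsilon A(0)(1+1/q)$. Hence $1-e^{-q}\le\min(1,q)\le2\varepsilon A(0)/\operatorname{vol}B$. The chords shorter than $\varepsilon$ therefore fill a fraction of $B$ which is at most

$$\frac{\varepsilon\,(A(0)-A(\varepsilon))}{\operatorname{vol}B}\le2\varepsilon^2\Big(\frac{A(0)}{\operatorname{vol}B}\Big)^2.$$

Now let $w$ be uniform. Cauchy's projection formula and Minkowski's inequality give $\|A(0)\|_2\le\operatorname{area}(\partial B)/(2\sqrt n)$. Adding up the spherical and flat parts of $\partial B$ gives $\operatorname{area}(\partial B)/\operatorname{vol}B\le n+C\sqrt n\,\Phi(S)$. So for a uniform point $\xi\in B$, the chord through $\xi$ in direction $w$ is shorter than $\varepsilon$ with probability at most $C\varepsilon^2(n+\Phi^2)$.

The line of this chord has distance $r=|\xi|\sin\angle(\xi,w)$ from the origin. This distance is independent of the pair consisting of $\xi/|\xi|$ and the plane $\operatorname{span}(\xi,w)$, and $\mathrm P(r\ge\frac12)\ge c$. The plane meets $B$ in a circular sector, which contains the triangle spanned by the origin and the chord. Comparing areas, the arc of the sector is at least $r$ times as long as the chord. Consequently the arc is shorter than $1/x$ with probability at most $C(n+\Phi^2)/x^2$.

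By rotational invariance we may take $u_t$, and the great circle through it, to be uniform. Multiplying by $V(S)$, summing over $S$ and taking expectations gives $\mathrm P(\psi_t>x)\le C(n+\mathrm E^*\Phi^2)/x^2$. Now apply (13), noting that $n^2\ell_0\ge n^{3/2}$. □

**Proof of theorem 2:**

The expected number of cones entered along an arc is additive and depends only on the length of the arc. The mean angle between two uniform directions is $\pi/2$. This gives the formula for $\mathrm E(s_{u,v})$.

Put $\vartheta:=\log n/\log m$. The left side of (6) is at most 2, so we may assume that $\vartheta$ is smaller than a suitable $c_D$. Then $h_1:=\tilde G(m^{-1/4})$ satisfies $h_*\le h_1\le h_0$. By lemma 1 iii) and (13),

$$\Lambda:=n\ell(h_1)^2\ge c_D\log m=c_D\vartheta^{-1}\log n,\qquad\mathrm E(s)\ge c_D\vartheta^{-1/2}.\tag{20}$$

We first localize the vertices of $S_{u_t}$. Let $U$ be the circular cone around $u_t$ with half-angle $\arctan(6/\ell(h_1))$. Suppose that $S'_{u_t}$ has $h\ge h_1$ and $|z|\le\Lambda^{1/4}b$. Then $|z|\le h$ and $h^2\ge\Lambda^{3/4}b|z|$. By (16) and (18), a random point $a$ of its cap satisfies $\langle\hat a,u_t\rangle\ge h/3$ with probability at least $1-2e^{-c\Lambda^{3/2}}$. Since

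$$\sin\angle(a,u_t)\le\sin\angle(a,\theta)+\sin\angle(\theta,u_t)\le2\rho,$$

such a point lies in $U$. Lemma 6 ii), lemmata 2 and 3, and (20) now give

$$p(U)\le e^{-c_Dm}+me^{-cm^{3/4}}+Cn\big(e^{-c\Lambda^{1/4}\sqrt n}+e^{-c\Lambda^{3/2}}\big)\le C_D\vartheta.$$

Put $\eta:=\vartheta^{1/3}$ and consider the wedges

$$U_t:=\{a\mid|\langle a,\dot u_t\rangle|\le\eta\langle a,u_t\rangle\}.$$

To estimate $p(U_t)$ we may take the unit tangent $\dot u_t$ to be uniform in $u_t^\perp$ and independent of the data. A given point of $U$ then misses $U_t$ with probability at most $2e^{-c\eta^2\Lambda}$. By (20),

$$p(U_t)\le p(U)+2ne^{-c\eta^2\Lambda}\le C_D\vartheta.$$

Also $\mathrm P(a\in U_t)\le\frac12$, and almost every $a$ belongs to $U_t$ only for a set of $t\in[0,2\pi)$ of measure at most $2\eta$.

Let the circle run from the direction of $u$ at $t=0$ to that of $v$ at $t=\beta$. At most two cones contain an endpoint, so

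$$\Big|s_{u,v}-\int_0^\beta\psi_t\,dt\Big|\le2+Z.$$

Put $H:=\vartheta^{-1/12}$, $f_t:=\min(\psi_t,H\,\mathrm E(s))$ and $\bar f_t:=\mathrm E(f_t\mid\mathcal F(U_t))$. Lemmata 8, 6 i) and 5 give, in this order,

$$\mathrm E|\psi_t-f_t|\le\frac{C_D\mathrm E(s)}H,\qquad\mathrm E|f_t-\bar f_t|\le C_D\vartheta H\,\mathrm E(s),\qquad\operatorname{Var}\int_0^\beta\bar f_t\,dt\le C\eta H^2\mathrm E^2(s).$$

Together with (20), these estimates show $\mathrm E|s_{u,v}-\mathrm E(s_{u,v})|\le C_D\vartheta^{1/12}\mathrm E(s)$, which is (6). □

**Proof of theorem 3:**

We use a mixture of spheres with rapidly decreasing weights. A related construction was used by Devroye (1991) to make the expected number of extreme points oscillate. Let $r_j:=1-2^{-j}$ and $\mathrm P(|a|=r_j)=q_{j-1}-q_j$ for $j\ge1$, where $q_0=1$. We choose $q_j\le q_{j-1}/2$ and sample sizes $m_j$ inductively.

At stage $j$ call a point outer if its norm exceeds $r_j$. Partition $\omega_n$ into finitely many cells of positive measure and angular diameter less than $\arccos(r_j/r_{j+1})$. Let $A$ be the event that some cell contains the direction of no outer point. Choose $\lambda$ so large that $\sum e^{-\lambda\sigma(\text{cell})}\le1/j$. For a sample size $m$ still to be chosen, put $q_j:=\lambda/m$. Then $\mathrm P(A)\le1/j$.

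Outside $A$, the convex hull of the outer points contains $r_j\Omega_n$ in its interior, so all boundary simplices have outer vertices. If $N$ is the number of outer points, it follows that

$$\mathrm E[s;A^c]\le\mathrm E\binom Nn\le\lambda^n.$$

For large $m$ we have $q_j\le q_{j-1}/2$ and $\mathrm P(N=0)\ge e^{-2\lambda}$. Given $N=0$, all points lie in $r_j\Omega_n$, and each lies on its boundary with probability at least $q_{j-1}/2$. So under this condition $Y$ converges in probability to $r_j\Omega_n$ as $m\to\infty$. The largest angular diameter of a boundary simplex then tends to zero, and $s$ tends to infinity in probability.

Hence we can choose $m=m_j\ge j$ with $\mathrm E[s;N=0]\ge2\lambda^n$. None of these estimates depends on the later choices $q_{j+1},q_{j+2},\dots$. For $m=m_j$ we obtain $\mathrm E[s;A]\ge\frac12\mathrm E(s)$, and the Cauchy–Schwarz inequality gives $\mathrm E(s^2)\ge\frac j4\mathrm E^2(s)$. □
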